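# An $L_2$-boosting algorithm with local relaxation for estimation of a regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagirov, Clausen and Kohler bounded the error of an $L_2$-boosting estimate in terms of the sum of the coefficients of an approximating function. Their bound cannot decrease faster than $n^{-1/2}$. We let each boosting step shrink the current estimate only inside a window, which is chosen by least squares together with the new summand. The sum of the coefficients can then be replaced by a smaller quantity, which vanishes for functions pieced together from base functions. The resulting bound contains the earlier one, and it needs no assumption on the design or on correlations between base functions.

With a fixed number of parameters per step, a single estimate attains, up to logarithmic factors, the rate $N/n$ for piecewise polynomials on $N$ arbitrary simplices. In the same sense it attains the optimal rates for smooth functions of low local dimension and for differences of convex functions. In an example the original algorithm has error at least of order $n^{-1/2}$, while the new one has error $O(\log(n)^4/n)$.

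*Key words and phrases:* regression, $L_2$-boosting, greedy algorithm, oracle inequality, adaptive partitioning, convex regression.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbf EY^2<\infty$. From the $n$ observations we want to estimate $m(x)=\mathbf E\{Y|X=x\}$. Writing

$$\|f\|^2=\int|f(x)|^2\,\mathbf P_X(dx),$$

we judge an estimate $m_n$ by $\|m_n-m\|^2$, which is its excess mean squared prediction error. As in Györfi et al. (2002), the aim is to obtain bounds that require no regularity of $\mathbf P_X$.

$L_2$-boosting (Friedman (2001)) builds the estimate in steps, each of which solves a small least squares problem over a base class $\mathcal F_n$. Barron et al. (2008) analyzed such algorithms for bounded $Y$. Bagirov, Clausen and Kohler (2008) assumed instead that $m$ is bounded and that

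$$\mathbf E\exp(c_2Y^2)<\infty\quad\text{for some }c_2>0.\tag{1}$$

Their algorithm starts at an index $k_0$, and in step $k$ it multiplies the estimate by $1-2/k$ and adds a base function. Their Theorem 1 bounds the expected error by

$$\min_k\left(c\,\frac{k\log(n)^2\log\mathcal N}{n_l}+\inf_h\Big(16k_0\frac{B(h)^2}{k}+4\|h-m\|^2\Big)\right)+c\,\frac{\log(n)^3}{n_t}.\tag{2}$$

Here $n_l$ and $n_t$ are the sizes of a learning and a testing sample, and $\mathcal N$ is a covering number of $\mathcal F_n$. The infimum runs over sums $h=\sum_j\alpha_jg_j$ with $\alpha_j\ge0$, $g_j\in\mathcal F_n$, $|g_j|\le1$ and $2B(h)g_j\in\mathcal F_n$, where $B(h)=\sum_j\alpha_j$. Since $B(h)\ge\|h\|$, the bound is at least of order $n^{-1/2}$ for every fixed $m\ne0$, however simple.

Two ways past this rate are known for greedy algorithms. The first uses the metric entropy of the base class (Huang, Cheang and Barron (2008), Siegel and Xu (2022)). It gains an amount in the exponent that tends to zero as the dimension of the class grows. The second gives nearly parametric rates for sparse sums, but needs eigenvalue conditions on the base functions (Ing and Lai (2011), Luo, Spindler and Kück (2016)). These conditions fail for classes such as maxima of minima of linear functions, which contain arbitrarily correlated elements.

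Other methods adapt to partitions. Donoho (1997), Chatterjee and Goswami (2021) and Diakonikolas, Li and Voloshinov (2020) treat axis-parallel rectangles. Aggregation of specialists (Freund et al. (1997), Chatterjee and Goswami (2023)) allows general finite families of regions, but maintains a weight for every region. Global least squares over classes of growing size gives optimal rates, up to logarithmic factors, for single index models (Bagirov, Clausen and Kohler (2009)) and for functions of low local dimension (Kohler, Krzyżak and Langer (2022)). It leads to nonconvex problems whose dimension grows with $n$. For convex $m$, Kur and Putterman (2022) obtained the optimal rate, up to logarithmic factors, in polynomial time under assumptions on the density of $X$.

We show that one change in the boosting step yields rates of all these kinds from a base class of fixed size: the factor that shrinks the current estimate is allowed to depend on $x$. In the resulting oracle inequality, $B(h)$ is replaced by a centered and localized quantity $S(h)$, at the price of a term that decreases exponentially in $k$. The inequality contains (2) and does not need $m$ to be bounded. It does not contain the entropy refinements mentioned above, so for the Fourier class studied by Bagirov, Clausen and Kohler (2008) our exponent remains $1/2$.

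The argument combines several older ideas. Averaging over candidate steps goes back to Jones (1992). Overwriting a predictor on a set is the update used by Tosh and Hsu (2022) and by Globus-Harris, Kearns and Roth (2022) in multi-group learning. Comparing one step with all pieces of an optimal solution is familiar from greedy set covering (Johnson (1974)) and from expansion moves (Boykov, Veksler and Zabih (2001)).

Section 2 defines the estimate and states the main theorem. Section 3 applies it to maxima of minima of polynomials, and Section 4 separates the new algorithm from the original one. All proofs are in Section 5.

## 2 A general $L_2$-boosting algorithm with local relaxation

Write $n=n_l+n_t$ with $n_l,n_t\ge1$, let $\beta_n\ge1$, and put $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Let $\mathcal F_n$ be a class of functions $f:\mathbb R^d\to\mathbb R$ such that

$$\alpha f\in\mathcal F_n\quad\text{whenever }f\in\mathcal F_n,\ 0\le\alpha\le1.\tag{3}$$

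Let $\mathcal W_n$ be a class of *windows* $w:\mathbb R^d\to[0,1]$ that contains the constant $1$.

Start with $m_{n,0}=0$. Given $m_{n,k}$, choose $(\gamma,w,f)\in[0,1]\times\mathcal W_n\times\mathcal F_n$ to minimize

$$\sum_{i=1}^{n_l}\big|T_{\beta_n}Y_i-(1-\gamma w(X_i))\,m_{n,k}(X_i)-w(X_i)f(X_i)\big|^2,\tag{4}$$

and set

$$m_{n,k+1}=T_{\beta_n}\big((1-\gamma w)\,m_{n,k}+wf\big).\tag{5}$$

The final estimate is $m_n=m_{n,k^*}$, where

$$k^*=\arg\min_{1\le k\le n}\sum_{i=n_l+1}^n|T_{\beta_n}Y_i-m_{n,k}(X_i)|^2.\tag{6}$$

We suppose that the minima are attained and make the usual measurability assumptions. Apart from the truncations, $w=1$ and $\gamma=2/(k+1)$ give the step of Bagirov, Clausen and Kohler (2008).

**Definition 1.** For a class $\mathcal G$ and points $x_1^s=(x_1,\dots,x_s)$, let $\mathcal N_1(\epsilon,\mathcal G,x_1^s)$ be the least size of a set of functions that contains, for each $g\in\mathcal G$, some $g'$ with $s^{-1}\sum_i|g(x_i)-g'(x_i)|<\epsilon$. By $\mathcal N_1(\epsilon)$ we denote a common upper bound on these numbers, over all finite sequences of points, for the two classes

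$$\{\beta_nw:w\in\mathcal W_n\}\quad\text{and}\quad\{wf:w\in\mathcal W_n,\ f\in\mathcal F_n\}.$$

**Definition 2.** Let $\mathcal H_n$ consist of all finite sums

$$h=\sum_j\lambda_jw_jf_j\qquad(\lambda_j>0,\ w_j\in\mathcal W_n,\ f_j\in\mathcal F_n)$$

with $\sum_j\lambda_jw_j=1$ $\mathbf P_X$-almost everywhere. Each $h$ is taken together with its representation, and we put

$$N(h)=\sum_j\lambda_j,\qquad S(h)=\sum_j\lambda_j\|w_j(f_j-h)\|.$$

Always $N(h)\ge1$. Three cases explain the definition.

1. Let $h=\sum_j\alpha_jg_j$ be as in (2). Take $w_j=1$, $\lambda_j=\alpha_j/B(h)$ and $f_j=B(h)g_j$. Then $N(h)=1$ and $S(h)^2\le\sum_j\lambda_j\|f_j-h\|^2\le\sum_j\lambda_j\|f_j\|^2\le B(h)^2$.
2. Let $A_1,\dots,A_N$ be a partition whose indicators are windows, and let $h$ agree with a base function on each $A_j$. Then $N(h)=N$ and $S(h)=0$.
3. If $h$ agrees on each $A_j$ with a sum $h_j$ as in (2), then $N(h)=N$ and $S(h)\le\sum_jB(h_j)\mathbf P_X(A_j)^{1/2}$.

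**Theorem 1.** *Assume (3) and $\mathbf EY^2<\infty$, and define $m_n$ by (4)–(6). Put $\tau_n=\mathbf E(|Y|-\beta_n)_+^2$ and*

$$R_{n,k}=\frac{k\,\beta_n^2\log\big(n\,\mathcal N_1(\beta_n/(kn))\big)}{n_l}+\frac{\beta_n^2\log(n)}{n_t}+\tau_n.$$

*For every $\eta>0$ there is a constant $c_\eta$, depending on $\eta$ alone, such that*

$$\mathbf E\|m_n-m\|^2\le\min_{1\le k\le n}\left\{(1+\eta)\inf_{h\in\mathcal H_n}\Big(\|h-m\|^2+\frac{8S(h)^2}{k}+\|m\|^2e^{-k/(4N(h))}\Big)+c_\eta R_{n,k}\right\}.$$

**Remark 1.** To recover (2), take $\mathcal W_n=\{1\}$, $\beta_n=c_1\log(n)$ and $\eta=1/3$. In case 1 we have $\|m\|^2\le2B(h)^2+2\|h-m\|^2$ and $e^{-k/4}\le3/(2k)$. Hence the first term is at most $4\|h-m\|^2+16B(h)^2/k$. Under (1),

$$\tau_n\le e^{-c_2\beta_n^2/2}\,\mathbf E\{Y^2e^{c_2Y^2/2}\}=O(1/n).$$

The covering number $\mathcal N$ in (2) is taken at the smaller radius $1/(80\beta_nkn)$. By (3), it exceeds $n$ as soon as some base function has supremum norm at least one. The extra factor $n$ in our logarithm then affects only the constant.

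**Remark 2.** Exact minimization of (4) is not essential. Suppose each step achieves a fraction $\rho\in(0,1]$ of the largest possible decrease. Then the right-hand side of (10) below is multiplied by $\rho$, and Theorem 1 holds with $\rho k$ in place of $k$ inside the infimum.

## 3 Fitting of maxima of minima of polynomials on polyhedra to the data

Fix $l\ge2$ and $r\ge1$, and let

$$\mathcal F_n=\Big\{T_b\big(\max_{i\le l}\min_{j\le l}p_{ij}\big):0\le b\le\beta_n,\ p_{ij}\text{ polynomials of degree at most }r\Big\}.\tag{7}$$

For $r=1$ this is the class of Bagirov, Clausen and Kohler (2008), with a variable truncation height so that (3) holds.

By a *polyhedron* we mean a finite intersection of open or closed halfspaces, and by a *cell* an intersection of at most $2d+1$ of them. Both $\mathbb R^d$ and the empty set are cells. Let $\mathcal W_n$ consist of the indicators of cells. Throughout this section $n_l=\lceil n/2\rceil$ and $\beta_n=\max\{1,c_1\log(n)\}$ with $c_1>0$.

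The number of parameters in (4) does not depend on $n$ or $k$. Cells cut out only polynomially many subsets of the sample. Moreover, the values $f(X_i)$ are linear in the parameters of (7) on each face of an arrangement of $O(n)$ hyperplanes. So (4) splits into polynomially many convex quadratic programs of fixed dimension, and its minimum is attained. The degree of this polynomial bound grows with $d$, $l$ and $r$.

Let $\sigma_N(m)$ be the infimum of $\|\sum_{j=1}^N1_{A_j}p_j-m\|^2$ over polynomials $p_j$ of degree at most $r$ and disjoint cells $A_j$ with $\mathbf P_X(\bigcup_jA_j)=1$. The shapes, orientations and relative positions of the cells are unrestricted.

**Corollary 1.** *Under (1) the following bounds hold, with constants $c$ that do not depend on $n$, $h$ or $N$.*

**a)** $\displaystyle\mathbf E\|m_n-m\|^2\le\inf_{h\in\mathcal H_n}\Big(2\|h-m\|^2+cN(h)\frac{\log(n)^4}{n}+cS(h)\Big(\frac{\log(n)^3}{n}\Big)^{1/2}\Big).$

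**b)** $\displaystyle\mathbf E\|m_n-m\|^2\le\inf_{N\ge1}\Big(3\sigma_N(m)+cN\frac{\log(n)^4}{n}\Big).$

**c)** *If $\sigma_N(m)=O(N^{-s})$ for some $s>0$, then $\mathbf E\|m_n-m\|^2\le c\,(\log(n)^3/n)^{s/(s+1)}$.*

For $p=q+t$ with $q\in\mathbb N_0$ and $0<t\le1$, call a function *$p$-smooth* if its partial derivatives of order $q$ are Hölder continuous with exponent $t$.

**Corollary 2.** *Assume (1). Let $A_1,\dots,A_J$ be disjoint bounded polyhedra with $\mathbf P_X(\bigcup_jA_j)=1$, and suppose that*

$$m(x)=g_j(U_jx)\qquad(x\in A_j)$$

*for some $d^*\times d$ matrices $U_j$ and functions $g_j:\mathbb R^{d^*}\to\mathbb R$. Then $\mathbf E\|m_n-m\|^2$ is at most a constant multiple of*

**a)** *$(\log(n)^3/n)^{1/2}$, if each $g_j$ is continuous and integrable and its Fourier transform satisfies $\int|\omega||\hat g_j(\omega)|\,d\omega<\infty$;*

**b)** *$\log(n)^4/n$, if each $g_j$ is a polynomial of degree at most $r$;*

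**c)** *$(\log(n)^3/n)^{2p/(2p+d^*)}$, if each $g_j$ is $p$-smooth with $p\le r+1$;*

**d)** *$(\log(n)^3/n)^{4/(4+d^*)}$, if each $g_j$ is the difference of two convex Lipschitz functions.*

The estimate is the same in all four cases, and it uses no knowledge of $A_j$, $U_j$, $d^*$ or $p$.

Part a) extends the rate in Corollary 1 of Bagirov, Clausen and Kohler (2008) to functions with jumps. Part b) applies, for bounded $X$, to every finite sum of maxima of minima of linear functions, where (2) gives no better than $n^{-1/2}$.

The exponents in c) and d) are optimal by Stone (1982), because a $2$-smooth function agrees on a cube with a difference of convex Lipschitz functions. In contrast to Kur and Putterman (2022), part d) requires neither convexity of $m$ nor a density of $X$.

## 4 Comparison with the original algorithm

One might suspect that the gain comes from the larger supply of summands $wf$, or from a better analysis. To rule this out, we give the algorithm of Bagirov, Clausen and Kohler (2008) the whole class

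$$\mathcal G_n=\{wf:w\in\mathcal W_n,\ f\in\mathcal F_n\}.$$

Thus $\tilde m_{k_0}$ is a least squares fit from $\mathcal G_n$ to the learning sample. For $k>k_0$,

$$\tilde m_k=(1-2/k)\,\tilde m_{k-1}+g_k,\tag{8}$$

where $g_k\in\mathcal G_n$ minimizes the empirical risk of the right-hand side.

**Theorem 2.** *Fix $k_0\ge1$, and choose $n_l$ and $\beta_n$ as in Section 3. There are constants $c,c'>0$ and, for every large $n$, classes $\mathcal F_n$, $\mathcal W_n$ and a distribution with $|Y|\le1$, such that*

$$\mathbf E\|m_n-m\|^2\le c\,\frac{\log(n)^4}{n}$$

*and*

$$\mathbf P\Big\{\min_{k_0\le k\le n}\|T_{\beta_n}\tilde m_k-m\|^2\ge c'n^{-1/2}\Big\}\to1\qquad(n\to\infty).$$

So no stopping rule lets (8) match the new estimate. The construction is in the spirit of the counterexamples of DeVore and Temlyakov (1996) for the pure greedy algorithm and of Zhang, Wainwright and Jordan (2017) for penalized least squares.

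## 5 Proofs

We write $\beta=\beta_n$. The empirical scalar product and norm on the learning sample are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The value of $c$ may change from line to line.

### 5.1 A deterministic lemma

Fix the learning sample and let $y$ be the vector of truncated responses.

**Lemma 1.** *Let $h=\sum_j\lambda_jw_jf_j$ with $\lambda_j>0$, $w_j\in\mathcal W_n$, $f_j\in\mathcal F_n$, and suppose $\sum_j\lambda_jw_j=1$ at every sample point. Put*

$$N=\sum_j\lambda_j,\quad s_j=\|w_j(f_j-h)\|_n,\quad\hat S=\sum_j\lambda_js_j,\quad e_k=\|y-m_{n,k}\|_n^2-\|y-h\|_n^2.$$

*Then for $0\le k'<k$,*

$$e_k\le\frac{8\hat S^2}{k-k'}+e_{k'}\exp\Big(-\frac{k-k'}{4N}\Big).$$

**Proof.** *In the first step* we show that for all $t\ge0$ and $u>0$,

$$(N+u\hat S)(e_t-e_{t+1})\ge e_t-\hat S/u.\tag{9}$$

Write $g=m_{n,t}$ and $\gamma_j=1/(1+us_j)$. By (3), the triple $(\gamma_j,w_j,\gamma_jf_j)$ is admissible in (4). Since $|y_i|\le\beta$, the truncation in (5) does not increase the empirical risk. Therefore

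$$e_{t+1}-e_t\le-2\gamma_j\langle y-g,w_j(f_j-g)\rangle_n+\gamma_j^2\|w_j(f_j-g)\|_n^2.$$

Multiply by $\lambda_j/\gamma_j$ and sum over $j$. These weights add up to $N+u\hat S$, and $\sum_j\lambda_jw_j(f_j-g)=h-g$ on the sample. This gives

$$(N+u\hat S)(e_{t+1}-e_t)\le-2\langle y-g,h-g\rangle_n+\sum_j\lambda_j\gamma_j\|w_j(f_j-g)\|_n^2.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|w_j(f_j-g)\|_n^2\le\big(\|w_j(h-g)\|_n+s_j\big)^2\le(1+us_j)\big(\|w_j(h-g)\|_n^2+s_j/u\big).$$

As $\sum_j\lambda_jw_j^2\le1$ on the sample, the last sum is at most $\|h-g\|_n^2+\hat S/u$. Now (9) follows from the identity

$$-2\langle y-g,h-g\rangle_n+\|h-g\|_n^2=-e_t.$$

*In the second step* we solve this recursion. The choice $\gamma=0$, $f=0$ in (4) shows that $e_t$ is nonincreasing. If $e_{k'}<0$, then $e_k\le e_{k'}\le\theta e_{k'}$ for every $\theta\in[0,1]$, and the assertion holds. It also holds if $e_k\le0\le e_{k'}$. We may therefore assume $e_t>0$ for $k'\le t\le k$.

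Take $u=2\hat S/e_t$ in (9), or any $u$ if $\hat S=0$. We obtain

$$e_t-e_{t+1}\ge\frac{e_t^2}{2Ne_t+4\hat S^2}.\tag{10}$$

The function $z\mapsto2N/z+4\hat S^2/z^2$ is decreasing, so by (10) its integral over $[e_{t+1},e_t]$ is at least one. Summation over $t=k',\dots,k-1$ yields

$$k-k'\le2N\log(e_{k'}/e_k)+4\hat S^2/e_k.$$

One of the two terms on the right is at least $(k-k')/2$, and either case implies the assertion. □

### 5.2 Proof of Theorem 1

We use two results of Györfi et al. (2002).

**(A)** (Theorem 11.4.) Suppose $|Y|\le1$ and all functions in $\mathcal G$ are bounded by one in absolute value. For a sample of size $s$, let $D_s(g)$ be the empirical risk of $g$ minus that of $m$. For $a,b>0$ and $0<\epsilon\le1/2$,

$$\mathbf P\big\{\exists g\in\mathcal G:(1-\epsilon)\|g-m\|^2-D_s(g)\ge\epsilon(a+b)\big\}\le14\sup_{x_1^s}\mathcal N_1\Big(\frac{b\epsilon}{20},\mathcal G,x_1^s\Big)\exp\Big(-\frac{\epsilon^2(1-\epsilon)as}{214(1+\epsilon)}\Big).$$

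**(B)** (Theorem 7.1.) Suppose that $Y$ and $Q$ estimates computed from the learning sample are bounded by $\beta$ in absolute value, and let $\epsilon>0$. The estimate with least empirical risk on the testing sample has expected error at most $1+\epsilon$ times the smallest expected error, plus

$$\beta^2(16/\epsilon+35+19\epsilon)(1+\log Q)/n_t.$$

Let $\bar m(x)=\mathbf E\{T_\beta Y|X=x\}$. By Jensen's inequality, $\|\bar m-m\|^2\le\tau_n$. Define

$$\Delta_k=\mathbf E\big\{\|y-m_{n,k}\|_n^2-\|y-\bar m\|_n^2\big\},$$

so that $\Delta_0=\|\bar m\|^2$.

*In the first step* we bound $\Delta_k$. For $h\in\mathcal H_n$, Lemma 1 applies almost surely, and $\mathbf Ee_k=\Delta_k-\|h-\bar m\|^2$. Minkowski's inequality gives $\mathbf E\hat S^2\le S(h)^2$. With $\theta=\exp(-(k-k')/(4N(h)))$ we conclude that

$$\Delta_k\le(1-\theta)\|h-\bar m\|^2+\frac{8S(h)^2}{k-k'}+\theta\Delta_{k'}\qquad(0\le k'<k).\tag{11}$$

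*In the second step* we cover the class $\mathcal M_k$ of all functions that can be reached from $0$ by $k$ updates of the form (5). Let $|g'|\le\beta$ and $\gamma,\gamma',w\in[0,1]$. For arbitrary $g$, $w'$ and $v'$ we have pointwise

$$\begin{aligned}&\big|T_\beta((1-\gamma w)g+wf)-T_\beta((1-\gamma'w')g'+v')\big|\\&\qquad\le|g-g'|+\beta|\gamma-\gamma'|+|\beta w-\beta w'|+|wf-v'|.\end{aligned}$$

In each update choose $\gamma'$ from an equidistant grid of $kn$ points in $[0,1]$, and choose $\beta w'$ and $v'$ from covers of radius $\beta/(kn)$. The $L_1$ distance then grows by less than $3\beta/(kn)$ per update. With $\mathcal N=\mathcal N_1(\beta/(kn))$ and $k\le n$, this shows

$$\mathcal N_1(3\beta/n,\mathcal M_k,x_1^s)\le(kn\mathcal N^2)^k\le(n\mathcal N)^{2k}.$$

*In the third step* we combine these bounds. Apply (A) to the response $T_\beta Y/\beta$ and the class $\mathcal M_k/\beta$, with $s=n_l$ and $b=60/(\epsilon n)$. If $\mathbf P\{Z\ge a\}\le Me^{-\kappa a}$ for all $a>0$, where $M\ge1$, then $\mathbf EZ\le(1+\log M)/\kappa$. Hence

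$$(1-\epsilon)\,\mathbf E\|m_{n,k}-\bar m\|^2\le\Delta_k+c(\epsilon)\,\frac{k\beta^2\log(n\mathcal N)}{n_l}.$$

Next use (B) for the response $T_\beta Y$, together with

$$\|f+g\|^2\le(1+\epsilon)\|f\|^2+(1+1/\epsilon)\|g\|^2.\tag{12}$$

For $1\le k\le n$ this gives

$$\mathbf E\|m_n-m\|^2\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\Delta_k+c(\epsilon)R_{n,k}.\tag{13}$$

Insert (11) with $k'=0$, and replace $\bar m$ by $m$ with the help of (12). Choosing $\epsilon$ such that $(1+\epsilon)^3/(1-\epsilon)\le1+\eta$ proves the theorem. □

### 5.3 Proof of Corollary 1

Cells are Boolean combinations of boundedly many halfspaces. The same holds for subgraphs of the functions (7), after $x$ is mapped to its vector of monomials. Both families therefore have Vapnik–Chervonenkis dimension bounded in terms of $d$, $l$ and $r$.

A class bounded by $\beta$ whose subgraphs have dimension $V$ has covering numbers at most $(c\beta/\epsilon)^{cV}$ for $\epsilon\le\beta$ (Lemma 9.2 and Theorem 9.4 in Györfi et al. (2002)). For $|w'|\le1$ we have $|wf-w'f'|\le\beta|w-w'|+|f-f'|$. It follows that we may take $\log\mathcal N_1(\beta/(kn))\le c\log(n)$. Since $\tau_n=O(1/n)$ by Remark 1,

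$$R_{n,k}\le c\,k\log(n)^3/n\qquad(1\le k\le n).\tag{14}$$

**a)** Let

$$k=\big\lceil4N(h)\log(n)+S(h)(n/\log(n)^3)^{1/2}\big\rceil.$$

If $k\le n$, apply Theorem 1 with $\eta=1$ and use (14). If $k>n$, the asserted bound is at least $(c/2)\log(n)^3$. For large $c$ this exceeds the trivial bound $2\beta^2+2\|m\|^2$.

**b)** For $p=\sum_{j=1}^N1_{A_j}p_j$ as in the definition of $\sigma_N(m)$, put $h=\sum_j1_{A_j}T_\beta p_j$. Then $N(h)=N$ and $S(h)=0$. By Jensen's inequality,

$$\|h-m\|\le\|T_\beta p-T_\beta m\|+\|T_\beta m-m\|\le\|p-m\|+\tau_n^{1/2}.$$

Hence $2\|h-m\|^2\le3\|p-m\|^2+6\tau_n$, and a) applies.

**c)** As in b), there are $h_j\in\mathcal H_n$ for $j\ge0$ with

$$N(h_j)=2^j,\qquad S(h_j)=0,\qquad\|h_j-\bar m\|^2\le c(2^{-js}+\tau_n).$$

Put $t_{-1}=0$ and $t_j=t_{j-1}+\lceil4(s+1)\rceil2^j$. By (11), the positive parts satisfy

$$\Delta_{t_j}^+\le c(2^{-js}+\tau_n)+2^{-s-1}\Delta_{t_{j-1}}^+.$$

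Induction gives $\Delta_{t_j}^+\le(2c+\|\bar m\|^2)(2^{-js}+\tau_n)$. Also $t_j\le c2^j$ and $\|\bar m\|^2\le\mathbf EY^2$.

Choose $2^j$ within a factor two of $(n/\log(n)^3)^{1/(s+1)}$. Then $t_j\le n$ for large $n$, and (13) and (14) with $k=t_j$ give the claim. □

### 5.4 Approximation of convex functions

Related approximations appear in Arya et al. (2022) and Kur and Putterman (2022). We need a uniform bound for two functions on a common partition, so we give a proof. It uses the logarithmic Laplace transform as in Klartag (2006) and Bubeck and Eldan (2015), and the local norms of Nesterov and Nemirovskii (1994).

**Lemma 2.** *Let $g_1,g_2:\mathbb R^d\to\mathbb R$ be convex and Lipschitz with constant $L$, and let $a>0$. There is a constant $c=c(a,d,L)$ with the following property. For $0<\delta\le1$, the cube $[-a,a]^d$ is covered by at most $c\delta^{-d/2}$ disjoint sets, each a Boolean combination of at most $c$ halfspaces, on each of which $g_1-g_2$ is within $c\delta$ of an affine function.*

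**Proof.** *In the first step* we smooth the functions. Add $|x|$ to both $g_1$ and $g_2$, which leaves their difference unchanged. For $\nu=1,2$ put

$$G_\nu=g_\nu/\delta,\qquad G_\nu^*(z)=\sup_x\big(x\cdot z-G_\nu(x)\big).$$

The function $G_\nu^*$ is convex and bounded below. It is finite on some ball and infinite for $|z|>(L+1)/\delta$. Define

$$\Lambda_\nu(x)=\log\int e^{x\cdot z-G_\nu^*(z)}\,dz.$$

The first three derivatives of $\Lambda_\nu$ at $x$ are the mean, the covariance and the third central moments of the log-concave density

$$z\mapsto\exp\big(x\cdot z-G_\nu^*(z)-\Lambda_\nu(x)\big).$$

By convex duality, the supremum of this density is $\exp(G_\nu(x)-\Lambda_\nu(x))$.

We use two standard facts about a log-concave density $\rho$ on $\mathbb R^d$ with covariance $\Sigma$ (Lovász and Vempala (2007), Section 5).

- The product $\sup\rho\cdot(\det\Sigma)^{1/2}$ lies between two positive constants that depend only on $d$.
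- Every centered linear functional $Z$ satisfies $\mathbf EZ^4\le\kappa^2(\mathbf EZ^2)^2$, with an absolute constant $\kappa\ge1$.

The first fact gives

$$\big|G_\nu-\Lambda_\nu+\tfrac12\log\det\nabla^2\Lambda_\nu\big|\le c.\tag{15}$$

Put $\Psi=\Lambda_1+\Lambda_2+|x|^2/(2\delta)$ and $|v|_x^2=D^2\Psi(x)[v,v]$. The second fact and the Cauchy–Schwarz inequality give, for each $\Phi\in\{\Lambda_1,\Lambda_2,\Psi\}$,

$$|D^3\Phi(x)[u,u,v]|\le\kappa\,D^2\Phi(x)[u,u]\,|v|_x.\tag{16}$$

*In the second step* we study the ellipsoids $E(x,s)=\{z:|z-x|_x\le s\}$. Let $R=1/(4\kappa)$ and $0<|v|_x\le R$. By (16) for $\Psi$, the derivative of $t\mapsto1/|v|_{x+tv}$ is at most $\kappa/2$ in absolute value. Thus $\kappa|v|_{x+tv}\le1/3$ for $0\le t\le1$. Integrating the logarithmic derivative of $D^2\Phi(x+tv)[u,u]$ and using (16) again, we get

$$\tfrac12\nabla^2\Phi(x)\preceq\nabla^2\Phi(z)\preceq2\nabla^2\Phi(x)\qquad(z\in E(x,R)).\tag{17}$$

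This has two consequences. First, if $E(x,R)$ and $E(x',R)$ intersect, the norms $|\cdot|_x$ and $|\cdot|_{x'}$ differ by at most a factor two.

Second, by Taylor's formula $\Lambda_\nu$ is within $R^2$ of an affine function on $E(x,R)$. By (15) and (17), $G_\nu-\Lambda_\nu$ varies by at most $c$ on this set. So $g_1-g_2$ is within $c\delta$ of an affine function on $E(x,R)$.

*In the third step* we construct the sets. Let $s=R/(3\sqrt d)$. For $x\in[-a,a]^d$, the ellipsoid $E(x,s)$ lies in $Q=[-a-1,a+1]^d$. By (17), the integral of $(\det\nabla^2\Psi)^{1/2}$ over $E(x,s)$ is at least a positive constant depending only on $d$.

The map $\nabla\Psi$ is injective and bounded by $c/\delta$ on $Q$. By the Cauchy–Schwarz inequality and a change of variables,

$$\int_Q(\det\nabla^2\Psi)^{1/2}\le\big(\mathrm{vol}(Q)\cdot\mathrm{vol}(\nabla\Psi(Q))\big)^{1/2}\le c\delta^{-d/2}.$$

A maximal disjoint family of ellipsoids $E(x_i,s)$ with $x_i\in[-a,a]^d$ therefore has at most $c\delta^{-d/2}$ members. By maximality and the comparison of norms, the sets $E(x_i,3s)$ cover the cube.

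Choose parallelepipeds $P_i$ with $E(x_i,3s)\subset P_i\subset E(x_i,R)$. If $P_j$ meets $P_i$, the comparison of norms gives

$$E(x_j,s)\subset E(x_i,3R+2s),\qquad\mathrm{vol}(E(x_j,s))\ge2^{-d}\,\mathrm{vol}(E(x_i,s)).$$

By disjointness, each $P_i$ meets at most $(22\sqrt d)^d$ of the $P_j$. The sets $P_i\setminus\bigcup_{j<i}P_j$ thus have all the required properties. □

### 5.5 Proof of Corollary 2

A bounded Boolean combination of $q$ halfspaces is a disjoint union of at most $c(d,q)$ cells. Indeed, it is a union of bounded, relatively open faces of the corresponding hyperplane arrangement. Barycentric subdivision splits these faces into boundedly many relatively open simplices. Such a simplex of dimension $i$ is cut out by at most $2(d-i)+i+1\le2d+1$ halfspaces. In particular, we may assume that the $A_j$ are cells.

**a)** Let $\phi(z)=\max\{0,\min\{z,1\}\}$. By Lemma 16.8 in Györfi et al. (2002), for every probability measure $\mu$ on a given ball, $g_j$ is a limit in $L_2(\mu)$ of networks

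$$v_0+\sum_iv_i\,\phi(a_i\cdot z+b_i)\qquad\text{with }\sum_{i\ge0}|v_i|\le B.$$

Here $B$ depends only on $g_j$ and the ball. Apply this to the distribution of $U_jX$ given $X\in A_j$, ignoring cells of probability zero, and take a common $B$ for all $j$.

Once $\beta\ge B$, each network composed with $U_j$ is a convex combination of functions in $\mathcal F_n$ that are bounded by $B$. Using the windows $1_{A_j}$, we obtain $h\in\mathcal H_n$ with

$$N(h)\le J,\qquad S(h)\le2BJ,\qquad\|h-m\|^2\le1/n.$$

Now apply Corollary 1 a).

**b)** Here $\sigma_J(m)=0$, so Corollary 1 b) applies.

**c)** Cover $U_jA_j$ by at most $c\delta^{-d^*}$ disjoint half-open cubes of side $\delta\le1$. On each of them a Taylor polynomial of degree at most $r$ is within $c\delta^p$ of $g_j$. Take preimages under $U_j$, intersect them with $A_j$, and split each resulting set into boundedly many cells. This shows $\sigma_N(m)=O(N^{-2p/d^*})$, and Corollary 1 c) applies.

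**d)** Argue as in c), with the sets from Lemma 2 in dimension $d^*$ in place of the cubes. We get at most $c\delta^{-d^*/2}$ cells and a uniform error of at most $c\delta$. Hence $\sigma_N(m)=O(N^{-4/d^*})$, and Corollary 1 c) applies. □

### 5.6 Proof of Theorem 2

Put $K=2048k_0\sqrt n$ and $q=1/(100K)$. Let $D$ be a power of two with $\sqrt n\le D<2\sqrt n$. Take disjoint subsets $A=\{a_1,a_2,a_3,a_4\}$ and $Z$ of $\mathbb R^d$, with $|Z|=D$, and define the distribution as follows.

| point | $a_1$ | $a_2$ | $a_3$ | $a_4$ | each $z\in Z$ |
|---|---|---|---|---|---|
| probability | $1/8$ | $1/8$ | $q$ | $1/4-q$ | $1/(2D)$ |
| response | $1$ | $1$ | $0$ | $0$ | fair random sign |

Let $\chi_1,\dots,\chi_D$ be orthogonal $\pm1$-valued Walsh functions on $Z$, extended by zero. The class $\mathcal F_n$ consists of the functions $t1_A$ and $t\chi_b$ with $|t|\le\beta$. The windows are the constant $1$ and the indicators of

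$$\{a_1\},\quad\{a_2\},\quad\{a_3,a_4\},\quad Z,\quad G=\{a_1,a_2,a_3\}.$$

The first four sets partition the support of $X$. Thus $m\in\mathcal H_n$ with $N(m)=4$ and $S(m)=0$. There are $O(D)$ one-parameter families of functions, so (14) holds. Theorem 1 with $k=\lceil16\log(n)\rceil$ gives the upper bound.

For the lower bound, let $h(x)$ be the mean of the responses observed at $x$ in the learning sample. With probability tending to one, the following two statements hold.

- Every point has relative frequency between $0.99$ and $1.01$ times its probability.
- $\frac12n^{-1/2}\le\|h-m\|_n^2\le8n^{-1/2}$.

The first follows from Chernoff's bound and a union bound, since all expected counts are at least $c\sqrt n$. Given such a design, $n_l\|h-m\|_n^2$ is a sum of $D$ independent terms with mean one and variance at most two. So the second follows from Chebyshev's inequality. We work on this event, with $n$ large.

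*First let $k\ge K$.* The Walsh coefficients $v_b$ of $h-m$ satisfy

$$\sum_b|v_b|\le(2D\|h-m\|^2)^{1/2}\le6.$$

Hence $h$ is a sum as in (2) over the class $\mathcal G_n$, with $B(h)\le8$. For such sums, Lemma 1 of Bagirov, Clausen and Kohler (2008) states that

$$\|y-\tilde m_k\|_n^2-\|y-h\|_n^2\le4k_0B(h)^2/k.$$

The left-hand side equals $\|\tilde m_k-h\|_n^2$, and the right-hand side is at most $n^{-1/2}/8$. Since $|h|\le1$, truncation does not increase the distance to $h$. The triangle inequality gives

$$\|T_\beta\tilde m_k-m\|_n^2\ge n^{-1/2}/8,$$

and therefore $\|T_\beta\tilde m_k-m\|^2\ge n^{-1/2}/9$.

*Now let $k<K$.* Let $t^*\in[1/2,1]$ be the mean of the responses observed on $G$. We show by induction that

$$\tilde m_k=t_k1_G\ \text{ on }A,\qquad0\le t_k\le t^*.\tag{18}$$

By the induction hypothesis, the residual fitted in step $k$ equals $v+s1_G$ on $A$, where $v=(y-t^*1_G)1_A$. Here $s=t^*$ in the initial step and $s=t^*-(1-2/k)t_{k-1}$ afterwards. In both cases

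$$1\ge s\ge1/(2K)=50q.$$

The vector $v$ is empirically orthogonal to $1_G$. The best multiple of $1_G$ is thus $s1_G$, and it lowers the empirical risk by $s^2\|1_G\|_n^2\ge(0.49s)^2$.

The other members of $\mathcal G_n$ that do not vanish on $A$ are multiples of $1_C$, where $C$ is $\{a_1\}$, $\{a_2\}$, $\{a_3,a_4\}$ or $A$. The positive and negative parts of $v$ each have empirical mean at most $1.01q$, and $\|1_C\|_n\ge0.35$. Also $\langle1_G,1_C\rangle_n\le0.4\|1_C\|_n$ for each of the four sets. Consequently

$$\frac{|\langle v+s1_G,1_C\rangle_n|}{\|1_C\|_n}\le3q+0.4s<0.49s.$$

None of these functions can be selected. The step therefore adds either $s1_G$, which makes $t_k=t^*$, or a function that vanishes on $A$. This proves (18).

Finally, (18) gives

$$\|T_\beta\tilde m_k-m\|^2\ge(1-t_k)^2/4+qt_k^2\ge q/4,$$

which is a constant multiple of $n^{-1/2}$. □
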